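\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\an}[1]{\langle#1\rangle}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On the number of sweeps of ASVD and ALS\\ for best rank one approximation of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating singular value decomposition (ASVD) optimizes two factors of a rank one
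approximation at a time, and alternating least squares (ALS) optimizes only one. We determine,
for every format and every accuracy, how much \emph{slower} than ALS the ASVD can be near a
nondegenerate maximum. Suppose that the dimensions are $m_1\ge\dots\ge m_d$, that the error is
to be reduced by the factor $e^{-L}$, and that ALS is charged at least $L$ sweeps. Then the
largest possible ratio of the numbers of sweeps is
$\prod_{k=3}^d\min(m_k,L)^{2/(k(k-1))}$, up to constants that depend only on $d$.
For $n\times n\times n$ tensors the worst asymptotic slowdown thus has order exactly $n^{1/3}$,
while for $m\times n\times2$ tensors it is bounded. For $2\times2\times2$ tensors we show that
the ASVD is asymptotically always at least twice as fast as ALS.
\end{abstract}

\section{Introduction}\label{intro}

Let $\cT\in\R^{m_1\times\dots\times m_d}$ be a real tensor with $d\ge3$ modes, numbered so that
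$m_1\ge\dots\ge m_d\ge2$, and write $\m=(m_1,\dots,m_d)$. The best rank one approximations
of $\cT$ correspond to the maximum points of
\[
f(\x_1,\dots,\x_d):=\an{\cT,\x_1\otimes\dots\otimes\x_d}
\]
on the product $\mathrm S(\m)$ of the unit spheres in $\R^{m_1},\dots,\R^{m_d}$.

A step of \emph{alternating least squares} (ALS) maximizes $f$ over one vector $\x_i$, see
\cite{DDV}. A step of the \emph{alternating singular value decomposition} (ASVD) of Friedland,
Mehrmann, Pajarola and Suter \cite{FMPS} maximizes $f$ over a pair $(\x_i,\x_j)$, which amounts
to finding the leading singular vectors of a matrix. A \emph{sweep} of ALS visits each mode once,
and a sweep of the ASVD visits each of the $q:=\binom d2$ pairs once. Both orders are fixed, but
arbitrary.

From a given point, a step of the ASVD gains at least as much as a step of ALS in either of its
two modes \cite[Proposition 4]{FMPS}. This suggests that the ASVD, whose steps cost more, should
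at least need no more sweeps. The experiments in \cite{FMPS} did not single out a winner.
We therefore ask: \emph{can the ASVD need many more sweeps than ALS to converge to the same
point, and if so, how many more?}

It can. For a reduction of the error by $e^{-L}$, and for the limit $L\to\infty$, the worst
slowdowns turn out to be
\begin{equation}\label{Gamma}
\Gamma(\m,L):=\prod_{k=3}^d\min(m_k,L)^{\frac2{k(k-1)}}
\qquad\text{and}\qquad
\Gamma(\m):=\prod_{k=3}^d m_k^{\frac2{k(k-1)}} ,
\end{equation}
up to constants depending only on $d$. Thus $\Gamma(\m)=m_3^{1/3}$ for three modes, and
$\Gamma(\m)=m_3^{1/3}m_4^{1/6}$ for four. The two largest dimensions play no role. In every
format the slowdown is $O(L^{1-2/d})$. The reason for the slowdown is that the iteration matrix
of ALS is not normal, so that error can be carried from a slowly decaying direction into
others, where it is damped. In our examples the ASVD removes those other directions at once,
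and then has to work off the slow direction unaided.

Earlier analyses treat the two methods separately. Near a maximum ALS is a block
Gau{\ss}--Seidel iteration \cite{ZG}, see also \cite[Appendix]{FMPS} and \cite{ORU}. Its iterates
always converge \cite{Usc}, and its rate is studied in \cite{EK,HL}. Convergence of SVD based
updates for generic tensors is studied in \cite{GCC}. For linear systems with an $M$-matrix,
larger blocks and more overlap are known to help \cite{Var,BFNS}. For positive definite matrices,
merging blocks can increase the spectral radius, as examples for the Gaussian Gibbs sampler
show \cite{RS}. The general estimates for products of projections \cite{XZ,BGM} give upper bounds
for the error, whereas a comparison also requires a lower bound for the error of ALS after many
sweeps. We know of no earlier bound, in either direction, for the ratio considered here.

Our upper bound combines the sector containing the numerical range of a product of projections
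\cite{Kla,SNWKJ} with methods of Matsaev \cite{Lev} and Domar \cite{Dom}. That the opening of
such a sector limits the size of an operator with small spectrum is a classical theme for
Volterra operators \cite{GK}. Formula \eqref{Gamma} comes from using $d-1$ sectors together,
each valid up to a perturbation of a different rank. Our examples use a version with several
scales of the fractional powers $(I-T)^\alpha$ familiar from the theory of Ritt operators
\cite{Dun}.

We proceed as follows. Section~\ref{sec:basic} linearizes the two methods and identifies the
Hessians that occur at best rank one approximations. Section~\ref{sec:upper} states the
comparison theorem and proves the upper bound. Section~\ref{sec:lower} constructs tensors that
attain it, and section~\ref{sec:conc} contains our conclusions. An Appendix treats the format
$2\times2\times2$, in which the ASVD always wins.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from
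line to line. The spectral radius of a matrix $A$ is denoted by $\rho(A)$.

\section{Basic facts on the local behavior of ALS and ASVD}\label{sec:basic}

Let $X_*=(\x_{1,*},\dots,\x_{d,*})$ be a nondegenerate local maximum of $f$ on $\mathrm S(\m)$.
Then $\sigma:=f(X_*)>0$. Put $V_i:=\x_{i,*}^\perp$ and $V:=V_1\oplus\dots\oplus V_d$. In the local
coordinates $\x_i=(\x_{i,*}+\xi_i)/\|\x_{i,*}+\xi_i\|$, $\xi_i\in V_i$, we have
\begin{equation}\label{taylor}
f=\sigma\bigl(1-\tfrac12\xi\trans H\xi\bigr)+O(\|\xi\|^3),\qquad H=[H_{ij}],\quad H_{ii}=I .
\end{equation}
Here $-\sigma H_{ij}$, $i\ne j$, is the restriction to $V_i\times V_j$ of the matrix obtained by
contracting $\cT$ with all $\x_{k,*}$, $k\ne i,j$. The matrix $H$ is positive definite, and we
denote its smallest eigenvalue by $\mu$.

We equip $V$ with the inner product $\an{\xi,\eta}_H:=\eta\trans H\xi$. Let $P_i$ and $P_{ij}$ be
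the orthogonal projections, in this inner product, whose kernels are $V_i$ and $V_i+V_j$.
Let $K$ be the product of the $P_i$ in the order of an ALS sweep, and let $Q$ be the product of
the $P_{ij}$ in the order of an ASVD sweep. For $A=K,Q$ and $L\ge1$ define
\[
N_A(L):=\min\{k\in\mathbb N:\ \|A^k\|_H\le e^{-L}\}.
\]
The following standard observation shows that these are the local worst case numbers of sweeps.
In an ASVD step we choose the common sign of the two singular vectors so as to stay near $X_*$.

\begin{lemma}\label{lem:lin}
Near $X_*$ the sweeps of ALS and of the ASVD are smooth maps, with derivatives $K$ and $Q$
at $X_*$. If $X^{(k)}$ is obtained from $X$ by $k$ sweeps, and $A$ is the corresponding
derivative, then
\[
\limsup_{X\to X_*}\frac{\sigma-f(X^{(k)})}{\sigma-f(X)}=\|A^k\|_H^2 .
\]
\end{lemma}

\begin{proof}
At $X_*$ the matrix used in the step $(i,j)$ is $\sigma(1\oplus(-H_{ij}))$, and $\|H_{ij}\|<1$.
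Hence its largest singular value is simple and the step is smooth. The same is clear for ALS.
Each step makes the partial gradient of $f$ in the updated variables vanish. Implicit
differentiation of this condition gives $P_i$ or $P_{ij}$. The last claim follows from
\eqref{taylor}.
\end{proof}

The matrices $K$ and $Q$ are defined for every positive definite block matrix $H$. A block
diagonal congruence makes $H_{ii}=I$ without changing $N_K,N_Q,\rho(K)$ or $\rho(Q)$.
Global optimality of $X_*$ puts no further restriction on $H$, as we show next. The construction
uses Clifford multiplication, as do the orthogonal tensors related to the Hurwitz problem
\cite{LNSU}.

\begin{lemma}\label{lem:real}
Let $H$ be positive definite with diagonal blocks $I_{m_1-1},\dots,I_{m_d-1}$. Then some
$\cT\in\R^{m_1\times\dots\times m_d}$ has a unique best rank one approximation, at which
\eqref{taylor} holds with this $H$.
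\end{lemma}

\begin{proof}
Give the exterior algebra of $V$ the inner product induced by $\an{\cdot,\cdot}_H$. For $u\in V$
let $J(u)$ be exterior multiplication by $u$ minus its adjoint. Then $J(u)$ is skew-symmetric
and $J(u)^2=-\|u\|_H^2I$. For $\x_i=(t_i,u_i)\in\R\oplus V_i$ put $O_i:=t_iI+J(u_i)$, and define
$\cT$ by the multilinear form
\[
f(\x_1,\dots,\x_d):=\an{O_1\cdots O_d1,1}.
\]
If $\|\x_i\|=1$, then $O_i$ is orthogonal, since $H_{ii}=I$. So $|f|\le1$ on $\mathrm S(\m)$, with
equality only if $O_1\cdots O_d1=\pm1$. If the set $\mathcal I$ of indices with $u_i\ne0$ is
nonempty, then the component of $O_1\cdots O_d1$ of degree $|\mathcal I|$ is
$\pm\bigwedge_{i\in\mathcal I}u_i\ne0$. Hence equality holds exactly when all $u_i$ vanish.
Finally, $\an{J(u_i)1,1}=0$ and $\an{J(u_i)J(u_j)1,1}=-u_i\trans H_{ij}u_j$, which gives
\eqref{taylor} with $\sigma=1$.
\end{proof}

Let $M$ be the block lower triangular part of $H$, including the diagonal, when the modes are
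listed in the order of ALS. Then $K=I-M^{-1}H$. Put $\Delta(\xi):=\|\xi\|_H^2-\|Q\xi\|_H^2$.
If $u_1,\dots,u_q$ are the corrections subtracted in the steps of an ASVD sweep from $\xi$, then
the Pythagoras identity gives
\begin{equation}\label{pyth}
\xi-Q\xi=\sum_{r=1}^qu_r,\qquad \Delta(\xi)=\sum_{r=1}^q\|u_r\|_H^2 .
\end{equation}
We collect some elementary consequences, assuming $H_{ii}=I$.

\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item[(a)] $\|(I-P_{ij})\xi\|_H^2\le q\Delta(\xi)$ for all $i<j$, and $\|Q\|_H^2\le1-\mu/(dq)$.
\item[(b)] $\|(I-K)^{-1}\|_H\ge1/(2\mu)$.
\item[(c)] Each eigenvalue $\lambda$ of $K$ satisfies $|1-\lambda|\le2d(1-|\lambda|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The iterate after the step $(i,j)$ is annihilated by $I-P_{ij}$, and by \eqref{pyth} its
distance from $\xi$ is at most $\sqrt{q\Delta(\xi)}$. This is the first inequality. Since
$\|(H\xi)_i\|=\|(I-P_i)\xi\|_H\le\|(I-P_{ij})\xi\|_H$, we get
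$\mu\|\xi\|_H^2\le\|H\xi\|^2\le dq\Delta(\xi)$.

(b) We have $(I-K)^{-1}=H^{-1}M$ and $M+M\trans=H+I$. Hence
$\an{(I-K)^{-1}\xi,\xi}_H\ge\|\xi\|^2/2$. Take for $\xi$ an eigenvector of $H$ for $\mu$.

(c) Let $H\xi=(1-\lambda)M\xi$ and $\|\xi\|=1$. Then
\[
\frac{1-|\lambda|^2}{|1-\lambda|^2}=2\Re\frac1{1-\lambda}-1=\frac1{\xi^*H\xi}
=\frac1{|1-\lambda|\,|\xi^*M\xi|},
\]
and $\|M\|\le d$, because all blocks of $M$ have norm at most $1$.
\end{proof}

\section{The comparison of ALS and ASVD}\label{sec:upper}

We can now state our main result.

\begin{theo}\label{thm:main}
For each $d\ge3$ there are $c,C>0$ such that the following holds for every format $\m$, every
order of the modes in ALS, every order of the pairs in the ASVD, and every $L\ge1$.
\begin{enumerate}
\item At each nondegenerate local maximum, for each tensor of format $\m$,
\begin{equation}\label{upper}
N_Q(L)\le C\,\Gamma(\m,L)\max\{N_K(L),L\},\qquad
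1-\rho(K)\le C\,\Gamma(\m)\,(1-\rho(Q)).
\end{equation}
\item There is a nonempty open set of tensors of format $\m$, each having a unique and
nondegenerate best rank one approximation, at which $\rho(K)\ge\frac12$, $N_K(L)\ge L$, and
\begin{equation}\label{lower}
N_Q(L)\ge c\,\Gamma(\m,L)\,N_K(L),\qquad
1-\rho(K)\ge c\,\Gamma(\m,L)\,(1-\rho(Q)).
\end{equation}
\end{enumerate}
\end{theo}

Since $\Gamma(\m,L)=\Gamma(\m)$ for $L\ge m_3$, both inequalities in \eqref{upper} are sharp up to
the constant. The maximum in \eqref{upper} means that ALS gets no credit for reducing the error
by more than a factor $e$ per sweep on average. It is inactive in part 2.

The rest of this section proves part 1. For $k\ge2$ put
\[
\alpha_k:=1-\frac2k,\qquad\theta_k:=\frac\pi2\alpha_k,\qquad
\Sigma_k:=\{te^{i\theta}:\ t\ge0,\ |\theta|\le\theta_k\},
\]
and for $k\ge3$ put $\gamma_k:=\alpha_k-\alpha_{k-1}=\frac2{k(k-1)}$. All spaces are now
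complexified. The first lemma is in essence known, see \cite{Kla,SNWKJ}. We include its short
proof.

\begin{lemma}\label{lem:sector}
Let $\Pi_1,\dots,\Pi_k$, $k\ge2$, be orthogonal projections, and let $W$ be the range of $\Pi_k$.
Then the numerical range of $(I-\Pi_k\cdots\Pi_1)|_W$ lies in $\Sigma_k$.
\end{lemma}

\begin{proof}
Let $y_0\in W$, put $y_j:=\Pi_jy_{j-1}$ for $1\le j<k$, and put $y_k:=y_0$. Write
$y_j=\sum_{t=0}^{k-1}\omega^{jt}\hat y_t$ with $\omega=e^{2\pi i/k}$. Since
$\an{y_{j+1},y_j}=\|y_{j+1}\|^2$ for $j\le k-2$,
\[
\an{y_0,(I-\Pi_k\cdots\Pi_1)y_0}=\|y_0\|^2-\an{y_0,y_{k-1}}
=\sum_{j=0}^{k-1}\an{y_j-y_{j+1},y_j}=k\sum_{t=0}^{k-1}(1-\omega^t)\|\hat y_t\|^2 .
\]
Each $1-\omega^t$ lies in the convex cone $\Sigma_k$, which is closed under conjugation.
\end{proof}

Deleting the small modes from an ALS sweep narrows the sector, at the price of a perturbation
of low rank. The next two lemmas exploit this. In both we assume:
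\begin{equation}\label{hyp}
\parbox{0.85\textwidth}{$B$ and $B'$ are operators on a finite dimensional Hilbert space with
numerical ranges in $\Sigma_d$ and $\Sigma_k$ respectively, where $2\le k\le d$. Moreover
$\rank(B-B')\le\ell$, where $\ell\ge1$, and $B$ has no eigenvalue in the disc $|z|\le r$.}
\end{equation}
We use the standard bound $\|(B'-z)^{-1}\|\le1/\dist(z,\Sigma_k)$, and its analogue for $B$.

\begin{lemma}\label{lem:outside}
Assume \eqref{hyp}. If $w\notin\Sigma_k$, $|w|\le r/4$ and $\kappa:=|w|/\dist(w,\Sigma_k)$, then
\[
\log\bigl(|w|\,\|(B-w)^{-1}\|\bigr)\le C\ell\,\kappa\log(2\kappa).
\]
\end{lemma}

\begin{proof}
By scaling we may assume $|w|=1$ and $r\ge4$. Note that $\kappa\ge1$. On the open set
$\Omega:=\{|z|<4,\ \dist(z,\Sigma_k)>1/(2\kappa)\}$ consider
\[
A(z):=I-(z+1)(B+I)^{-1}=(B+I)^{-1}(B-z),
\]
and the analogous function $A'(z)$ for $B'$. Both are invertible on $\Omega$, and their
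difference has rank at most $\ell$. We have $\|A\|\le6$ and
\[
\|A'(z)^{-1}\|=\|I+(z+1)(B'-z)^{-1}\|\le11\kappa .
\]
So $F:=AA'^{-1}$ has norm at most $66\kappa$, and it is the identity on a subspace of codimension
at most $\ell$. Hence at most $\ell$ singular values of $F$ exceed $1$. It follows that the
harmonic function
\[
h:=\ell\log(66\kappa)-\log|\det F|
\]
is nonnegative on $\Omega$, and that $\|F^{-1}\|\le e^h$. Also $F(-1)=I$, so
$h(-1)=\ell\log(66\kappa)$.

Move $w$ by the distance $1$ directly away from its nearest point in $\Sigma_k$, and call the new
point $w'$. Then $|w'|\le2$ and $\dist(w',\Sigma_k)=1+1/\kappa$. The open disc of radius
$1+1/(2\kappa)$ about $w'$ lies in $\Omega$, so Harnack's inequality gives
$h(w)\le5\kappa h(w')$. Join $w'$ to $-1$ by following the circle $|z|=|w'|$ away from $\Sigma_k$,
and then the negative axis. This path has bounded length, and the open discs of radius $1/2$
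about its points lie in $\Omega$. Hence $h(w')\le Ch(-1)$. The lemma now follows from
$(B-w)^{-1}=A'(w)^{-1}F(w)^{-1}(B+I)^{-1}$.
\end{proof}

For $0<t\le r$ define the increasing function
\[
\Phi(t):=\max_{|z|\le t}\log\bigl(t\,\|(B-z)^{-1}\|\bigr).
\]

\begin{lemma}\label{lem:step}
Assume \eqref{hyp}, and let $\Phi(r)\le\Lambda$, where $\Lambda\ge\ell$. Then
\[
\Phi\Bigl(\frac r{128}\Bigl(\frac\ell\Lambda\Bigr)^{\alpha_k}\Bigr)\le C\ell .
\]
\end{lemma}

\begin{proof}
First let $k=2$, so that $\alpha_k=0$ and $\Sigma_k=[0,\infty)$. We use Domar's argument. The
function $u(z):=\log^+(r\|(B-z)^{-1}\|)$ is continuous and subharmonic on $|z|\le r/4$, and
Lemma~\ref{lem:outside} gives $u(z)\le C\ell r^2/(\Im z)^2$. Let $a$ be the maximum of
$(r/4-|z|)^2u(z)$, attained at an interior point $z_0$, and put $s:=(r/4-|z_0|)/2$. On the circle
$|z-z_0|=s$ we have $u\le a/s^2$. For a small absolute constant $\eta$, at most one eighth of
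this circle lies in the strip $|\Im z|<\eta s$. The mean value inequality gives
\[
\frac a{4s^2}=u(z_0)\le\frac a{8s^2}+\frac{C\ell r^2}{\eta^2s^2}.
\]
Hence $a\le C\ell r^2$, and $\Phi(r/8)\le C\ell$.

Now let $k\ge3$. Put $\delta:=\frac r{32}(\ell/\Lambda)^{\alpha_k}$ and
$u(z):=\log(\delta\|(B-z)^{-1}\|)$. Consider the circular sector
\[
D:=\{z:\ |\arg(z+\delta)|<\theta_k,\ 0<|z+\delta|<r/8\}.
\]
It lies in the disc $|z|\le r/4$, and $u\le\Lambda$ on its closure. On its two straight sides we
have $|z|\ge\dist(z,\Sigma_k)\ge\delta\sin\theta_k\ge\delta/2$. Put $b:=d/(d-1)$, so that $b>1$ and
$b\theta_k\le b\theta_d<\pi/2$. Lemma~\ref{lem:outside} shows that on these sides
\[
u(z)\le C\ell\bigl(1+|1+z/\delta|^b\bigr)\le v(z):=C'\ell\bigl(1+\Re(1+z/\delta)^b\bigr),
\]
with $C'$ depending only on $d$. The function $v$ is positive and harmonic in $D$. By the maximum
principle $u\le v+\Lambda\omega$ in $D$, where $\omega$ is the harmonic measure of the circular
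arc. The map $\zeta=(8(z+\delta)/r)^{1/\alpha_k}$ takes $D$ onto the right half of the unit disc,
and $\omega\le C|\zeta|$ by reflection in the diameter. If $|z|\le\delta/4$, then $z\in D$,
$v(z)\le C\ell$, and $|\zeta|\le(10\delta/r)^{1/\alpha_k}\le\ell/\Lambda$. Hence
$\Phi(\delta/4)\le C\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Write $K=K_2P_1K_1$, where $K_1$ and $K_2$ are the products of the steps before and after the
step in the largest mode. Let $W$ be the range of $P_1$, with the norm $\|\cdot\|_H$, and put
\[
G:=P_1K_1K_2|_W,\qquad B:=I-G .
\]
Then $G^{j+1}=P_1K_1K^jK_2|_W$ and $K^{j+1}=K_2G^jP_1K_1$ for $j\ge0$. The second identity and
Lemma~\ref{lem:elem}(b) give
\begin{equation}\label{muB}
1/(2\mu)\le1+\|B^{-1}\| .
\end{equation}
For $2\le k\le d$, let $B_k$ be obtained from $B$ by deleting all factors $P_i$ with $i>k$. By
Lemma~\ref{lem:sector} the numerical range of $B_k$ lies in $\Sigma_k$. We have $B_d=B$, and
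$\rank(B-B_k)\le dm_{k+1}$ for $k<d$.

Let $N:=\max\{N_K(L)+1,\lceil L\rceil\}$ and $r_2:=L/(4N)\le1/4$. Then $\|G\|\le1$ and
$\|G^N\|\le e^{-L}$. If $|z|\le r_2$, then $|1-z|^{-j}\le e^{jL/(2N)}$ for $j\ge0$. Summing the
Neumann series in groups of $N$ terms, we find
\[
\|(B-z)^{-1}\|\le\sum_{j\ge0}\|G^j\|\,|1-z|^{-j-1}\le Ne^{L/2}\sum_{i\ge0}e^{-iL/2}\le3Ne^{L/2}.
\]
Hence $\Phi(r_2)\le L$.

Put $\ell_2:=L$, $\ell_k:=\min(m_k,L)$ for $3\le k\le d$, and $\ell_{d+1}:=1$. We claim that
\[
\Phi(r_{k+1})\le C\ell_{k+1},\qquad r_{k+1}:=c\,r_k(\ell_{k+1}/\ell_k)^{\alpha_k},\qquad
k=2,\dots,d .
\]
Suppose that $\Phi(r_k)\le C\ell_k$, with $C\ge d$. If $\ell_{k+1}=\ell_k$, there is nothing to
prove. Otherwise $k=d$ or $\ell_{k+1}=m_{k+1}$, so that $\rank(B-B_k)\le d\ell_{k+1}$. Then
Lemma~\ref{lem:step} applies with $B'=B_k$, $\ell=d\ell_{k+1}$ and $\Lambda=C\ell_k$. This proves
the claim.

Since $\prod_{k=2}^d(\ell_k/\ell_{k+1})^{\alpha_k}=\prod_{k=3}^d\ell_k^{\gamma_k}=\Gamma(\m,L)$,
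we obtain
\[
\|B^{-1}\|\le C/r_{d+1}\le C\,\Gamma(\m,L)N/L .
\]
By Lemma~\ref{lem:elem}(a) and \eqref{muB}, $N_Q(L)\le1+2dqL/\mu\le C\,\Gamma(\m,L)N$. This is
the first inequality in \eqref{upper}. For the second, let $L\to\infty$. Then
$N_A(L)/L\to\tau_A:=1/|\log\rho(A)|$, read as $0$ if $\rho(A)=0$, and
$\max\{1,\tau_A\}\le1/(1-\rho(A))\le1+\tau_A$.
\end{proof}

\section{Tensors on which the ASVD is slow}\label{sec:lower}

We first construct the matrix that will govern the slow part of ALS. It has all eigenvalues equal
to $1$, although it contains a large positive term of rank one. Let
$J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

\begin{lemma}\label{lem:toep}
Let $n=\nu_3\ge\nu_4\ge\dots\ge\nu_d\ge1$ be integers, and put
$\Gamma_\nu:=\prod_{k=3}^d\nu_k^{\gamma_k}$. There are $\w\in\R^n$, an invertible
$F\in\R^{n\times n}$, and a block diagonal $S\in\R^{n\times n}$ with blocks $s_jJ$, $s_j\ge0$, and
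at most one zero block of order one, such that
\begin{enumerate}
\item[(a)] all eigenvalues of $F\trans(I+S)F+\w\w\trans$ equal $1$, and $\|\w\|^2\ge c\,\Gamma_\nu$;
\item[(b)] all $s_j$ are at most $\tan\theta_d$, and for $3\le k<d$ at most $C\nu_{k+1}$ of them
exceed $\tan\theta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta_k:=\nu_k/n$ for $3\le k\le d$, and $\delta_{d+1}:=1/n$. For $\Re s\ge0$ let
\[
\varphi(s):=\prod_{k=3}^d
\left(\frac{(s+\delta_k)^2}{(s+\delta_{d+1})(s+3\delta_k)}\right)^{\gamma_k},
\]
with the branches that are positive for $s>0$. With $s=(1-z)/(1+z)$ this is an analytic function
on the closed unit disc $|z|\le1$, with real Taylor coefficients. Let $Z$ be the lower triangular
Toeplitz matrix of order $n$ formed by these coefficients. Its only eigenvalue is the value
$\lambda_0$ of $\varphi$ at $s=1$, and $c\le\lambda_0\le C$. Identify $\C^n$ with the polynomials
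$g(z)$ of degree less than $n$. Then $\an{Zg,g}=\int\varphi|g|^2$, where integrals are taken with
respect to normalized arc length on $|z|=1$. On this circle $s=iy$ and
$|1-z|^2=4y^2/(1+y^2)$. By symmetry it suffices to estimate $\varphi$ for $y\ge0$.

\emph{The modulus of $\varphi$.} Up to factors $c$ and $C$, $|\varphi(iy)|$ equals
\[
\Psi(y):=\prod_{k=3}^d\Bigl(\frac{y+\delta_k}{y+\delta_{d+1}}\Bigr)^{\gamma_k}.
\]
We have $\Psi(0)=\Gamma_\nu$, $\Psi\ge1$ and $\Psi(2)\le3/2$. Since $\sum\gamma_k=\alpha_d<1$, the
function $(y+\delta_{d+1})\Psi(y)$ is increasing.

\emph{The argument of $\varphi$.} We have $\beta:=-\arg\varphi(iy)=\sum_k\gamma_k\beta_k$, where,
with $t=y/\delta_k$,
\[
\beta_k=\arctan(y/\delta_{d+1})+\arctan(t/3)-2\arctan t .
\]
From $0\le\arctan t-\arctan(t/3)\le\pi/6$ we get $-\pi/6\le\beta_k\le\arctan(y/\delta_{d+1})$. In
particular $\beta\ge-\theta_3+\pi/(3d)$. The identity $(1+it)^2(3-it)=3-t^2+it(t^2+5)$ shows that
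\[
\beta_k\le-\arctan\frac{t^2-3}{t(t^2+5)}\le-\frac ct\qquad\text{for }t\ge2 .
\]
Recall that $\gamma_3+\dots+\gamma_k=\alpha_k$ and $\delta_3=1$. We conclude that, for
$3\le k\le d$,
\[
\theta_k-|\beta|\ge
\begin{cases}
c\,\delta_{k+1}/y&\text{if }y\ge2\delta_{k+1},\\
c&\text{if }y\ge2,\text{ or if }k=d\text{ and }y\le2\delta_{d+1}.
\end{cases}
\]

\emph{The sector conditions.} Put
\[
\psi_k:=\tan\theta_k\Re\varphi-|\Im\varphi|=|\varphi|\,\frac{\sin(\theta_k-|\beta|)}{\cos\theta_k},
\qquad a_k:=\delta_{k+1}^2\Psi(2\delta_{k+1}).
\]
The monotonicity of $(y+\delta_{d+1})\Psi(y)$ gives $a_k\le C$. It also gives
$y^2\Psi(y)\le Ca_k$ for $y\le2\delta_{k+1}$, and $\delta_{k+1}y\Psi(y)\ge a_k$ for
$y\ge2\delta_{k+1}$. Treating $y\le2$ and $y\ge2$ separately, we obtain
\begin{equation}\label{psi}
|1-z|^2\psi_k\ge
\begin{cases}
c\,a_k&\text{if }|y|\ge2\delta_{k+1},\\
-Ca_k&\text{if }|y|\le2\delta_{k+1}.
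\end{cases}
\end{equation}
Moreover, $\Psi(y)\ge\Gamma_\nu/3$ for $y\le2/n$. Hence $a_d\ge c\,\Gamma_\nu/n^2$, and
$\psi_d\ge c\,\Gamma_\nu$ for $|y|\le2/n$. So $\psi_d>0$ and
$1/\psi_d\le C(1+n^2|1-z|^2)/\Gamma_\nu$ on the whole circle.

Let $v\in\R^n$ be the unit vector proportional to $(\sin\frac{\pi j}{n+1})_{j=1}^n$. As a
polynomial it satisfies $\|(1-z)v\|\le\pi/n$. By the Cauchy--Schwarz inequality,
\[
|\an{g,v}|^2\le\int\frac{|v|^2}{\psi_d}\int\psi_d|g|^2\le\frac C{\Gamma_\nu}\int\psi_d|g|^2 .
\]
Put $\w:=\sqrt{c\,\Gamma_\nu}\,v$ and $Z_1:=Z-\w\w\trans$. If $c$ is small enough, then
\[
\tan\theta_d\Re\an{Z_1g,g}-|\Im\an{Z_1g,g}|\ge\tfrac12\int\psi_d|g|^2>0\qquad(g\ne0).
\]
Thus the symmetric part of $Z_1$ is positive definite. The normal form of real skew-symmetric
matrices gives $Z_1=F\trans(I+S)F$, with $S$ of the stated form and all $s_j\le\tan\theta_d$.

Let $k<d$. The arc $|y|\le2\delta_{k+1}$ has measure at most $4\delta_{k+1}/\pi$. So the positive
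semidefinite form $\int_{\rm arc}|h|^2$, on the polynomials $h$ of degree less than $n-1$, has trace
at most $4\nu_{k+1}/\pi$. Given $\eta>0$, it is therefore at most $\eta\|h\|^2$ on a subspace of
codimension at most $4\nu_{k+1}/(\pi\eta)$. Choose $\eta$ small, depending only on $d$. Then
\eqref{psi} gives $\int\psi_k|g|^2\ge0$ for $g=(1-z)h$ with $h$ in this subspace. Imposing also
$g\perp\w$, we obtain a subspace of $\C^n$ of codimension at most $C\nu_{k+1}$ on which
\[
|\Im\an{Z_1g,g}|\le\tan\theta_k\Re\an{Z_1g,g}.
\]
The Courant--Fischer theorem, applied to $iS$, now gives (b). Dividing $F$ and $\w$ by
$\sqrt{\lambda_0}$ gives (a).
\end{proof}

To pass from eigenvalues to numbers of sweeps we use a simple case of the estimates by Blaschke
products, cf.\ \cite{Nik}.

\begin{lemma}\label{lem:power}
Let $A$ be a contraction on a Hilbert space of dimension $p$, with $\rho:=\rho(A)<1$. Then
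$\|A^k\|\le6^p\bigl(\frac{1+\rho}2\bigr)^k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues, and let
$b_j(z):=(z-\lambda_j)/(1-\bar\lambda_jz)$. Then $\|b_j(A)\|\le1$ and $b_1(A)\cdots b_p(A)=0$.
Define polynomials by $g_1:=z^k$ and $g_{j+1}:=(g_j-g_j(\lambda_j))/b_j$. Then
\[
A^k=\sum_{j=1}^pg_j(\lambda_j)\,b_1(A)\cdots b_{j-1}(A).
\]
On the circle $|z|=r:=(1+\rho)/2$ we have $|b_j|\ge(r-\rho)/(1-r\rho)\ge1/3$. Hence
$|g_j|\le6^{j-1}r^k$ on and inside this circle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
We construct $H$ as a small perturbation of a singular matrix $H_0$.

\emph{Step 1: the building blocks.} The matrix $H_0$ is a direct sum of cells, which occupy
disjoint sets of coordinates of $V$, and of an identity matrix on the unused coordinates. It has
identity diagonal blocks. Let $M_0$ be its block triangular part, which is also a direct sum over
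the cells. On $\cN:=\ker H_0$ the symmetric part of the form defined by $M_0$ is $\frac12I$.

There is one \emph{slow cell}. It uses one coordinate in each of the modes $1,2,3$, and its matrix
has diagonal entries $1$ and off-diagonal entries $-\frac12$. Its kernel is spanned by
$\e:=(1,1,1)\trans/\sqrt3$. Its principal submatrices of order two have smallest eigenvalue
$\frac12$. Therefore
\begin{equation}\label{slowcell}
(\e\trans u)^2\le2u\trans H_0u\qquad\text{for all }u\in V_i+V_j,\ i<j .
\end{equation}

A \emph{$k$-cell}, $3\le k\le d$, uses one coordinate in each of the modes $1,\dots,k$, and all
entries of its matrix are $1$. Its kernel is spanned by differences of two coordinate vectors.
List its coordinates in the order of ALS, and let $v:=(\omega^j)_{j=0}^{k-1}$ with
$\omega=e^{2\pi i/k}$. Then $v$ lies in the kernel, and
\[
\frac{v^*M_0v}{v^*v}=\frac1{1-\bar\omega}=\tfrac12(1-i\tan\theta_k).
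\]
The vectors $\Re v$ and $\Im v$ are orthogonal and of equal length. Hence there are isometries
$U_\pm$ from $\R^2$ into the kernel of the cell with
$U_\pm\trans M_0U_\pm=\frac12(I\pm\tan\theta_k\,J)$. Now let $s=\tau\tan\theta_k$ with
$0\le\tau\le1$. Using two $k$-cells, the map $U:=(\sqrt{1+\tau}\,U_+,\sqrt{1-\tau}\,U_-)$ satisfies
\begin{equation}\label{twocells}
U\trans M_0U=I+sJ .
\end{equation}

\emph{Step 2: the choice of cells.} For a constant $C_1\ge1$ fixed below, put
$\nu_k:=\lfloor\min(m_k,L)/(2C_1)\rfloor$. Suppose first that $\nu_3\ge1$, and let $d'$ be the
largest $k$ with $\nu_k\ge1$. Apply Lemma~\ref{lem:toep} to $\nu_3,\dots,\nu_{d'}$, with $d'$ in
place of $d$. For each block $s_jJ$ of $S$ take two $k$-cells, where $k\ge3$ is minimal with
$s_j\le\tan\theta_k$. A block of order one is treated by taking the first column of $U$ in
\eqref{twocells}, with $s=0$ and $k=3$.

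By Lemma~\ref{lem:toep}(b), the number of coordinates used in mode $i$, including the slow cell,
is at most $C_1\nu_{\max(i,3)}$, where $C_1$ depends only on $d$. We take this $C_1$ in the
definition of the $\nu_k$. Then the cells fit, since $m_i/2\le m_i-1$. Also
$\Gamma_\nu\ge c\,\Gamma$, where $\Gamma:=\Gamma(\m,L)$.

By \eqref{twocells} there is a map $Y_1$ from $\R^n$ into the kernels of the $k$-cells with
$Y_1\trans M_0Y_1=F\trans(I+S)F$. Put $Y:=Y_1+\sqrt2\,\e\w\trans$. The range of $Y$ lies in $\cN$,
and by Lemma~\ref{lem:toep}(a)
\begin{equation}\label{Yprop}
\text{all eigenvalues of }Y\trans M_0Y\text{ equal }1,\qquad\|Y\trans\e\|^2\ge c\,\Gamma .
\end{equation}
If $\nu_3=0$, then $\Gamma\le C$. In that case we use only the slow cell, and \eqref{Yprop} holds
with $Y:=\sqrt2\,\e$. In both cases at most $CL$ coordinates are used in all.

By \eqref{Yprop}, $\rho(YY\trans M_0)=1$. Add to $YY\trans$ a small positive multiple of the
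Euclidean projection onto $\cN$. We obtain a positive semidefinite matrix $E$ with range $\cN$
such that
\[
\tfrac12<\rho(EM_0)<2,\qquad\e\trans E\e\ge c\,\Gamma .
\]
Denoting Moore--Penrose inverses by ${}^+$, we define, for small $\varepsilon>0$,
\[
H:=H_0+\varepsilon E^+,\qquad\text{so that}\qquad\varepsilon H^{-1}=E+\varepsilon H_0^+ .
\]
The matrix $H$ is positive definite, and its diagonal blocks tend to $I$ as $\varepsilon\to0$.
Below, the constants in $O(\cdot)$ may depend on everything except $\varepsilon$.

\emph{Step 3: the rate of ALS.} As $\varepsilon\to0$ we have
$\varepsilon(I-K)^{-1}=\varepsilon H^{-1}M\to EM_0$. So for small $\varepsilon$ the distance from
$1$ to the spectrum of $K$ lies between $\varepsilon/2$ and $2\varepsilon$. By
Lemma~\ref{lem:elem}(c),
\begin{equation}\label{rateK}
\frac\varepsilon{4d}\le1-\rho(K)\le2\varepsilon .
\end{equation}
The used and the unused coordinates span $H$-orthogonal invariant subspaces of $K$, and $K$
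vanishes on the second. Applying Lemma~\ref{lem:power} on the first, with $p\le CL$, we get
\begin{equation}\label{sweepsK}
\|K^k\|_H<e^{-L}\qquad\text{for some }k\le CL/\varepsilon .
\end{equation}

\emph{Step 4: the rate of the ASVD.} We show that $R:=(I-Q)^{-1}$ has a large trace, and that a
single eigenvalue accounts for it. Let $\eta:=H^{-1}\e$, so that
$\|\eta\|_H^2=\e\trans H^{-1}\e\ge c\,\Gamma/\varepsilon$. Apply \eqref{pyth} to $\xi:=R\eta$. Then
$\eta=\sum_ru_r$, and \eqref{slowcell} gives
\[
\|\eta\|_H^2=\sum_{r=1}^q\e\trans u_r\le\sqrt{2q\Delta(\xi)} .
\]
Consequently
\[
\an{R\eta,\eta}_H=\an{\xi,\xi-Q\xi}_H\ge\tfrac12\Delta(\xi)\ge\frac{\|\eta\|_H^4}{4q}.
\]
Since $Q$ is a contraction, $\an{Ry,y}_H\ge0$ for all $y\in V$. Therefore
\begin{equation}\label{trace}
\tr R\ge\|\eta\|_H^2/(4q)\ge c\,\Gamma/\varepsilon .
\end{equation}

Next let $\xi$ be any vector with $\e\trans\xi=0$. Write $\xi=\xi'+\xi''$, with $\xi'$ in the sum of
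the kernels of the $k$-cells and $\xi''$ in the Euclidean complement of $\cN$. Then
$\varepsilon\|\xi'\|^2+\|\xi''\|^2=O(\|\xi\|_H^2)$. The vector $\xi'$ is a sum of vectors of
Euclidean length $O(\|\xi'\|)$ in the spaces $\cN\cap(V_i+V_j)$. The vector $\xi''$ is the sum of
its components in the $V_i$. Thus $\xi=\sum_{i<j}\xi_{ij}$, with $\xi_{ij}\in V_i+V_j$ and
$\|\xi_{ij}\|_H=O(\|\xi\|_H)$. By Lemma~\ref{lem:elem}(a),
\[
\|\xi\|_H^2=\sum_{i<j}\an{(I-P_{ij})\xi,\xi_{ij}}_H=O\bigl(\sqrt{\Delta(\xi)}\,\|\xi\|_H\bigr).
\]
As $\Delta(\xi)\le2\|\xi\|_H\|\xi-Q\xi\|_H$, we have $\|\xi\|_H=O(\|(I-Q)\xi\|_H)$ on a hyperplane.
So the second largest singular value of $R$, with respect to $\|\cdot\|_H$, is $O(1)$. The largest
is $O(1/\varepsilon)$ by Lemma~\ref{lem:elem}(a). By Weyl's inequality, the product of the two
largest moduli of eigenvalues of $R$ is $O(1/\varepsilon)$. Hence all eigenvalues of $R$ except
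one are $O(\varepsilon^{-1/2})$. With \eqref{trace} this gives $\rho(R)\ge c\,\Gamma/\varepsilon$
for small $\varepsilon$, and so
\begin{equation}\label{rateQ}
1-\rho(Q)\le C\varepsilon/\Gamma .
\end{equation}

\emph{Step 5: the tensor.} Fix $\varepsilon$ so small that the above estimates hold and
$\rho(K),\rho(Q)>\frac12$. Normalize the diagonal blocks of $H$, and realize it by a tensor $\cT$
as in Lemma~\ref{lem:real}. A unique nondegenerate best rank one approximation persists under
small perturbations of $\cT$, and $H$ varies continuously. So \eqref{rateK}, \eqref{sweepsK} and
\eqref{rateQ}, with slightly worse constants, hold in a neighborhood of $\cT$. Finally,
$N_A(L)\ge L/|\log\rho(A)|$ for $A=K,Q$. Hence $L\le N_K(L)\le CL/\varepsilon$ and
$N_Q(L)\ge c\,\Gamma L/\varepsilon$, and \eqref{lower} follows.
\end{proof}

\section{Conclusions}\label{sec:conc}

Optimizing two factors at a time never gains less in a single step, but it can lose an unbounded
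factor in the number of sweeps. We have determined the order of this factor for all formats and
accuracies. It grows with the third largest and the smaller dimensions, and with the number of
digits required. For three modes it is at most a constant times the cube root of that number, so
the ASVD cannot lose much in sweeps at moderate accuracy.

The results are local and concern the worst case. They do not predict the behavior on typical
data. We have not optimized the constants, and we do not know the smallest format in which
$\rho(Q)>\rho(K)$ can occur. The Appendix shows that it is not $2\times2\times2$.

\section*{Appendix: Remarks on $2\times2\times2$ tensors}

In the smallest format both rates can be computed, and a sweep of the ASVD is asymptotically worth
at least two sweeps of ALS.

\begin{theo}
At every nondegenerate local maximum of a $2\times2\times2$ tensor, $\rho(Q)\le\rho(K)^2$.
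The exponent $2$ cannot be increased.
\end{theo}

\begin{proof}
Let $-a_1,-a_2,-a_3$ be the off-diagonal entries of $H$, and put
\[
p:=a_1a_2a_3,\qquad s:=a_1^2+a_2^2+a_3^2,\qquad D:=(1-a_1^2)(1-a_2^2)(1-a_3^2).
\]
Expanding $\det(\lambda M-M+H)$, we find that the eigenvalues of $K$ are $0$ and the roots
$\lambda_1,\lambda_2$ of $\lambda^2-(s+p)\lambda-p$. Let $\rho:=|\lambda_1|\ge|\lambda_2|$, so that
$|\lambda_2|^2\le|p|\le\rho^2$. The $P_{ij}$ are the orthogonal projections onto the lines spanned
by the columns of $H^{-1}$. Hence the only eigenvalue of $Q$ that can be nonzero is the product
of three cosines,
\[
\tau=(a_1+a_2a_3)(a_2+a_1a_3)(a_3+a_1a_2)/D .
\]
Multiplying out, and using $(1-\lambda_1)(1-\lambda_2)=1-s-2p$ and
$(1+\lambda_1)(1+\lambda_2)=1+s$, we get
\[
1-\tau=\frac{(1+p)(1-s-2p)}D=\frac{(1+p)(1-\lambda_1^2)(1-\lambda_2^2)}{(1+s)D}.\tag{A.1}
\]

Suppose first that $p\ge0$. After changing signs of coordinates, all $a_i\ge0$, so $\tau\ge0$.
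The roots are real, $\lambda_1=\rho\ge p$, and $\rho^2=(s+p)\rho+p\ge p(1+p)$. As
$|\lambda_2|\rho=p$, this gives $(1+p)(1-\lambda_2^2)\ge1$. Also $(1+s)D\le(1+s)e^{-s}\le1$.
So (A.1) yields $\tau\le\rho^2$.

If $p<0$, we may assume $(a_1,a_2,a_3)=-(x,y,z)$ with $1>x\ge y\ge z>0$. Put $w:=xy$. If $z\ge w$,
then
\[
|\tau|=\frac{|p|}D\Bigl(1-\frac{yz}x\Bigr)\Bigl(1-\frac{xz}y\Bigr)\Bigl(1-\frac{xy}z\Bigr),
\]
with nonnegative factors. The product of the first two is at most $(1-z)^2$, and similarly for the
other pairs. Hence $|\tau|\le|p|(1-x)(1-y)(1-z)/D\le|p|\le\rho^2$.

If $z<w$, then $\tau>0$ and $|p|\le w^2$. With $u:=x^2+y^2\ge2w$ we have
\[
(1+s)D\le(1+u)(1-u+w^2)\le(1+2w)(1-w)^2\le(1-w^2)^2\le(1-|p|)^2 .
\]
The numerator on the right of (A.1) is at least $(1-|p|)^2(1-\rho^2)$, so again $\tau\le\rho^2$.

Finally, let $a_1=a_2=a_3=t\to0^+$, which occurs by Lemma~\ref{lem:real}. Then
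$\rho(Q)\sim t^3$ and $\rho(K)\sim t^{3/2}$.
\end{proof}

\end{document}
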